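# A Computational Phase Transition for Multi-page Cascade Menus with Local Back-and-Forth Browsing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the multi-page cascade model of Dhingra, Verma, Reiffers-Masson and Kavitha. All $n$ items must be displayed, one class per page, and a customer who keeps browsing moves to the next item with probability at least $1-\epsilon$. Assuming that her other moves have length at most a constant $b$, we show that the complexity of revenue maximization changes exactly at $\epsilon=1/(b+1)$. For positive $\epsilon$ below this value, there is a randomized polynomial-time approximation scheme when the quitting probabilities do not decrease from page to page, and there is no fully polynomial scheme unless P = NP. At this value, there is a randomized quasi-polynomial scheme, and no polynomial one under the Exponential Time Hypothesis. Above it, approximation within $2^{n^{1-\alpha}}$ is NP-hard for every $\alpha>0$. The lower bounds use position-dependent moves and customers who never quit.**

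***Keywords*—cascade model, recommender system, Markov browsing, approximation scheme, hardness of approximation, phase transition**

## I. Introduction

In the cascade model [5], a customer inspects a list from the top and buys the first item that attracts her. Much of its appeal is computational: although each item affects the sales of the others, a revenue-optimal order is found by sorting [1], [11].

Customers also scroll back. Dhingra, Verma, Reiffers-Masson and Kavitha [6] capture this in a multi-page model where each move departs from the top-down order with probability at most $\epsilon$. For $\epsilon=0$, called Look Only Ahead (LoA) browsing, they give an optimal index rule when all pages have the same quitting probability. A continuity argument covers values of $\epsilon$ below an unspecified, instance-dependent threshold. Larger values are explored by experiments.

This leaves open how much back-and-forth browsing a designer can optimize for. In this paper, we answer the question for moves of bounded length.

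**Our model:** We keep the model and objective of [6]. No item may be withheld, the designer orders both the classes and the items within them, and the browsing probabilities may vary with the slot and the page. We add the assumption that a move spans at most $b$ slots. The case $b=1$ describes a customer who scrolls up or down one item at a time.

**Organization and Main Results:** Section II describes the model and states the following classification. Here PTAS and FPTAS stand for polynomial-time and fully polynomial-time approximation scheme, and ETH is the Exponential Time Hypothesis.

| Regime | Algorithm | Lower bound |
|---|---|---|
| $0<\epsilon<\frac1{b+1}$ | randomized PTAS, if quitting probabilities are nondecreasing over the pages | no FPTAS unless P = NP |
| $\epsilon=\frac1{b+1}$ | randomized quasi-polynomial scheme | no PTAS under ETH |
| $\frac1{b+1}<\epsilon<1$ | trivial factor $2^{O(n)}$ | factor $2^{n^{1-\alpha}}$ is NP-hard |

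The regimes correspond to the worst-case expected number of visits to a slot, which is respectively constant, linear and exponential in $n$. Section III gives one algorithm that yields both schemes. Section IV gives the lower bounds, and Section V concludes. Proofs are in the Appendix.

**Related Work:** Kempe and Mahdian [11] give approximation algorithms for slated and position-dependent cascades. We borrow their idea of discarding slots that are rarely reached. Balseiro et al. [2] use budgeted matching to obtain a constant factor when click probabilities depend on the item–slot pair. In these models a slot is inspected at most once. Chierichetti, Kumar and Raghavan [4] study placement for users who scan slots according to a general Markov chain. To our knowledge, neither an approximation scheme uniform in the customer's patience nor a threshold in $\epsilon$ was known for back-and-forth browsing.

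Kubo, Makino and Sakamoto [12] prove that optimally ordering a product of general $2\times2$ matrices is strongly NP-hard. This is the result closest to our first lower bound. The works [3], [10] permute the transition probabilities of a one-dimensional walk, whereas we fix the walk and permute the items. Our algorithm uses the rounding and exact-matching technique of Papadimitriou and Yannakakis [14]. Our lower bound at the threshold starts from the parameterized PCP theorem of Guruswami et al. [9].

## II. Menu of Menus with local browsing

There are $C$ classes and $C$ pages. Class $c$ has $I_c$ items, and $n=\sum_c I_c$. Item $i$ of class $c$ has attraction probability $\beta_{c,i}\in[0,1]$ and price $w_{c,i}\ge0$. All data are rational. A *menu* $\Pi$ assigns the classes bijectively to the pages and orders the items of each class.

**Local Browsing:** The customer starts at the first slot of page 1. At each inspection she buys the displayed item with its attraction probability, independently of the past, and a purchase ends the session. Otherwise:

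- At a slot $k$ of page $p$ other than the last, she quits with probability $\gamma_p$. If she continues, she moves to slot $l\ne k$ of that page with probability $m_{k,l}$.
- At the last slot, she quits with probability $\gamma_0$ and otherwise goes to the top of the next page. The session ends after page $C$.

The input lists a matrix $[[m_{k,l}]]$ for each page and each class size.

**Definition II.1.** Browsing is *$(b,\epsilon)$-local* if, in every row but the last of every matrix, $m_{k,k+1}\ge1-\epsilon$ and $m_{k,l}=0$ for $|k-l|>b$.

**Expected revenue for a given menu:** Number the positions of $\Pi$ as $1,\dots,n$ across the pages. If position $k$ holds an item $(\beta,w)$ and has quitting probability $\gamma$, put
$$r_k=\beta w,\qquad s_k=1-(1-\beta)(1-\gamma).$$
Thus $s_k$ is the probability that an inspection *stops* the session.

The *free walk* $(X_t)$ is the path of a customer who never stops. It ends at $n+1$. Let $G(k,l)$ be its expected number of visits to $l$ when started at $k$, so that $G(k,l)\le G(l,l)$. The revenue from position $k$ is
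$$R(k;\Pi)=E_k\sum_{t:\,X_t\le n} r_{X_t}\prod_{t'<t}(1-s_{X_{t'}}),\tag{1}$$
which is computed by solving a linear system. With $f(\Pi)=R(1;\Pi)$, the designer's problem is
$$f^*=\max_\Pi f(\Pi).\tag{2}$$
Any item can be placed first, so $f^*\ge\max_k r_k$.

**Theorem 1. [Phase transition]** Fix an integer $b\ge1$ and $\epsilon\in(0,1)$, and let $\epsilon_b=1/(b+1)$. Consider (2) under $(b,\epsilon)$-local browsing, with accuracy $\delta\in(0,1/2]$. Running times omit a factor polynomial in the input length.

(i) If $\epsilon<\epsilon_b$ and $\gamma_1\le\dots\le\gamma_C$, a randomized algorithm finds a menu of revenue at least $(1-\delta)f^*$ in time $(n/\delta)^{O(\delta^{-1}\log^2(1/\delta))}$. There is no FPTAS unless P = NP.

(ii) If $\epsilon=\epsilon_b$, a randomized algorithm finds such a menu in time $(n/\delta)^{O(\delta^{-1}\log^2(n/\delta))}$, for arbitrary quitting probabilities. There is no PTAS under ETH.

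(iii) If $\epsilon>\epsilon_b$, then for every $\alpha>0$ it is NP-hard to approximate $f^*$ within a factor $2^{n^{1-\alpha}}$. ♢

**Proof:** Combine Lemma 2 with Theorems 5–8 below. ■

**Remark:** The algorithm in (ii) also applies to every $\epsilon<\epsilon_b$, without the monotonicity assumption. All our reductions are deterministic, so the lower bounds extend to randomized algorithms under NP $\not\subseteq$ BPP and randomized ETH, respectively.

## III. Near-optimal menus up to the threshold

In this section $0\le\epsilon\le\epsilon_b$. Apart from the trivial case $f^*=0$, we may scale prices so that $\max_k r_k=1$. Then $f^*\ge1$.

**Lemma 2.** Every menu $\Pi$ and position $k$ satisfy
$$G(k,k)\le\Lambda,\qquad R(k;\Pi)\le\Gamma f^*,\tag{3}$$
with $\Lambda=2n$ and $\Gamma=2n^2$. If $\epsilon<\epsilon_b$ and $\gamma_1\le\dots\le\gamma_C$, then (3) holds with positive integers $\Lambda,\Gamma$ depending only on $b$ and $\epsilon$. ♢

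**Proof:** Appendix (VI-A). ■

For rational $\delta\in(0,1/20]$, define
$$\zeta=\frac{\delta}{\Gamma},\quad A=\Big\lceil\log_2\frac1\zeta\Big\rceil,\quad \tau=\frac\delta A,\quad D=\Big\lceil\frac{6A}\tau\Big\rceil,\quad T=\Big\lceil\frac{n\Lambda}\zeta\Big\rceil,\quad \eta=\frac\delta T.$$
Note that $\eta\le\tau\le\delta$.

**Algorithm Explanation:** We guess a few short windows of an optimal menu, between which the customer is unlikely to stop. The items between windows then act almost linearly. We record their effect in a short vector and use matching to find a menu with the same vector. The customer may cross the windows many times, so the analysis must prevent the linearization errors from accumulating.

**Frames:** A *marking* of a menu is a sequence of positions $1=z_0<\dots<z_j$ with $j\le D$ and $z_i\ge z_{i-1}+b$. Its *horizon* is $N=z_D$ if $j=D$, and $N=n$ otherwise. Its *windows* are the sets $[z_i,z_i+b-1]\cap[1,N]$. Their union $Z$ is the set of *checkpoints*. The maximal intervals of $[1,N]\setminus Z$ are the *gaps*.

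The *frame* of the marking lists the window, page, slot, class and item of every checkpoint. A menu *fits* the frame if it places these classes and items at these pages and slots. Pages containing checkpoints then have the same lengths, so the marking carries over to every fitting menu.

**Signatures:** Send the free walk to an absorbing state $\partial$ when it first moves beyond $N$. Let $Y_0=1,Y_1,\dots$ be its successive visits to $Z\cup\{\partial\}$, and let $P$ be the transition matrix of $Y$. The *excursion* from $u\in Z$ consists of the inspections strictly between $u$ and the next such visit. Write $G_Z(x,k)$ for the expected number of visits to a gap position $k$, starting from $x$, before the next visit to $Z\cup\{\partial\}$. Define
$$\begin{aligned}
H(u,v)&=E_u\Big[\textstyle\sum_{\text{excursion}}s_{X_t}\ \Big|\ \text{it ends at }v\Big]&&\text{if }P(u,v)>0,\\
\rho(u)&=\textstyle\sum_{k\text{ in a gap}}G_Z(u,k)\,r_k&&\text{for }u\in Z,\\
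\nu(J)&=\textstyle\sum_{k\in J}G_Z(k,k)\,s_k&&\text{for each gap }J.
\end{aligned}\tag{4}$$

**Lemma 3.** The matrix $P$ depends only on the frame. There are $d=O(b^2D)$ quantities in (4). Each is a sum over gap positions $k$ of a coefficient in $[0,\Lambda]$ times $s_k$ or $r_k$. The coefficient depends only on the frame, the page and slot of $k$, and the class on that page. ♢

**Proof:** Appendix (VI-B). ■

Multiply every term of these sums by $n/\eta$, round it down, and add the rounded terms. The result is the *signature* of the menu, a vector in $\{0,\dots,K\}^d$ with $K=\lceil n^2\Lambda/\eta\rceil$.

**Lemma 4.** An optimal menu has a marking with the following property. Every menu $\Pi$ that fits its frame and has the same signature satisfies $f(\Pi)\ge(1-11\delta)f^*$. ♢

**Proof:** Appendix (VI-C). ■

**Checkpoint Matching Algorithm (CMA).** *For each frame:*

1) For each class $c$ and page $p$ compatible with the frame, and each $y\in\{0,\dots,K\}^d$, search for a fitting order of $c$ on $p$ that contributes $y$ to the signature. Keep one if found.

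2) For each $y\in\{0,\dots,K\}^d$, search for a menu with signature $y$ built from the kept orders.

3) Evaluate each menu found using (1).

*Return the best menu evaluated.*

**Theorem 5.** With probability at least $3/4$, CMA returns a menu of revenue at least $(1-11\delta)f^*$. Its running time is $(n\Lambda\Gamma/\delta)^{O(b^2D)}$ times a polynomial in the input length, where $D=O(\delta^{-1}\log^2(\Gamma/\delta))$. ♢

**Proof:** Appendix (VI-D). ■

**Remark:** The exponent does not depend on the attraction or quitting probabilities. Randomness is used only for bipartite exact matching. The preprint [7] announces a deterministic polynomial algorithm for that problem, which would derandomize CMA. We do not rely on it.

## IV. Limits of approximation

All instances in this section have $\gamma_0=\gamma_1=\dots=\gamma_C=0$. Patient customers are necessary for the last two results. If all quitting probabilities exceed a fixed $\gamma>0$, only the first $O(\gamma^{-1}\log\frac1{\gamma\delta})$ inspections matter, and enumeration gives a PTAS.

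**Theorem 6.** For every fixed $\epsilon>0$, problem (2) is NP-hard under $(1,\epsilon)$-local browsing, and has no FPTAS unless P = NP. This holds for one page and unit prices. ♢

**Proof:** Appendix (VI-E). ■

**Remark:** In these instances all menus tie under LoA browsing. In the presence of ties, [6, Theorem 1] should therefore be read as an inclusion: optimizers for small $\epsilon$ are LoA optimizers, but the converse can fail.

**Theorem 7.** Under ETH, problem (2) has no PTAS for $(b,\epsilon_b)$-local browsing, for any fixed $b\ge1$. ♢

**Proof:** Appendix (VI-F, VI-G). ■

At the threshold, repeated visits can compensate for a polynomially small chance of reaching a page. Logarithmically many groups of pages can then matter equally, and each group can test a constraint. This reduction uses many pages, with matrices that depend on the page length.

**Theorem 8.** Fix $b\ge1$, $\epsilon>\epsilon_b$ and $\alpha>0$. It is NP-hard to approximate $f^*$ within $2^{n^{1-\alpha}}$ under $(b,\epsilon)$-local browsing, even for one page with a single item of positive price. ♢

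**Proof:** Appendix (VI-F, VI-H). ■

**Remark:** This is nearly tight for $\epsilon<1$. From any position, the free walk ends within $n$ steps with probability at least $(1-\epsilon)^n$. Placing the item with largest $\beta w$ first therefore loses a factor of at most $n(1-\epsilon)^{-n}$.

## V. Conclusion

For moves of length at most $b$, the value $\epsilon=1/(b+1)$ separates menus that admit approximation schemes from menus that are almost entirely inapproximable. Under ETH, the threshold itself forms a third regime. The schemes have large exponents, and faster ones would be of interest. We leave open whether (i) holds for arbitrary quitting probabilities, and whether the lower bounds survive when the moves have the same law at every interior slot.

## VI. Appendix

The walk *passes* $z$ when it moves to a position larger than $z$. We repeatedly use the Bonferroni inequalities: for $x_t\in[0,1]$,
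$$1-\sum_t x_t\le\prod_t(1-x_t)\le1-\sum_t x_t+\sum_{t<t'}x_tx_{t'}.\tag{5}$$
Subsections E–H do not use the parameters of Section III.

### A. Proof of lemma 2

We first prove two facts, valid for all $\epsilon\le\epsilon_b$.

**(F1)** *From any $x\le k$, the free walk visits $k$ before passing it with probability at least $1/3$.*

It must visit $[k-b+1,k]$ before passing $k$. From there, unit steps lead to $k$ with probability at least $(1-\epsilon_b)^b>1/3$.

For an interval $J=[a,z]$, let $g_k$ be the expected number of visits to $k$, starting from $k$, before the free walk passes $z$. Put $L(J)=\sum_{k\in J}s_kg_k$.

**(F2)** *A customer at $x\le a$ stops before passing $z$ with probability at least $\min\{L(J),1/2\}/6$.*

Lowering the $s_k$ can only lower this probability. So set them to zero outside $J$, and if $L(J)>1/2$, scale them so that $L(J)=1/2$. Let $S=\sum_t s_{X_t}$, summed until the walk passes $z$. By (F1), $ES\ge L(J)/3$. By the Markov property,
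$$E\sum_{t<t'}s_{X_t}s_{X_{t'}}\le L(J)\,ES\le ES/2.$$
Now (5) gives (F2).

*General bounds.* Each step has mean at least $1-(b+1)\epsilon\ge0$, so $n+1-X_t$ is a nonnegative supermartingale. From $k+1$, the walk therefore hits $k$ with probability at most $(n-k)/(n+1-k)\le1-1/n$. Each visit to $k$ is thus the last with probability at least $(1-\epsilon)/n\ge1/(2n)$. Hence $G(k,k)\le2n$ and $R(k;\Pi)\le\sum_lG(k,l)r_l\le2n^2f^*$.

*Visits when $\epsilon<\epsilon_b$.* The function $(1-\epsilon)\lambda+\epsilon\lambda^{-b}$ equals 1 at $\lambda=1$ and has positive derivative there. Fix $\lambda\in(0,1)$ at which it is at most 1. Then $\lambda^{X_t}$ is a supermartingale, so the walk from $k$ hits $l<k$ with probability at most $\lambda^{k-l}$. As above, we may take $\Lambda=\lceil1/((1-\epsilon)(1-\lambda))\rceil$.

*Revenue when also $\gamma_1\le\dots\le\gamma_C$.* Call an interval *light* if the sum of $s_k$ over all its positions but the last is at most $1/(6\Lambda)$. We claim that every light interval $J$ satisfies
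$$\sum_{k\in J}r_k\le12f^*.\tag{6}$$

Suppose first that $J$ starts at position 1. The probability of stopping in $J$ at a position other than its last is at most $1/6$. By (F1), each position of $J$ is then inspected with probability at least $1/6$. Thus $\sum_Jr_k\le6f^*$.

In general, split $J$ at the end of its first page. Each part can be made the beginning of some menu. For the first part, put its class on page 1 with these items on top, in the same order. For the second, shift its pages to the front. Since $\gamma_p$ is nondecreasing, each part stays light. This proves (6).

Now partition $[k,n]$ from left to right into maximal light intervals $J_1,J_2,\dots$. Each one except the last has $L(J_i)>1/(6\Lambda)$. On first passing $J_i$, the walk is at or before the start of $J_{i+b}$. Applying (F2) to $J_1,J_{1+b},\dots$, a customer starting at $k$ enters $J_j$ with probability at most $(1-1/(36\Lambda))^{\lceil(j-1)/b\rceil}$. These probabilities sum to at most $1+36b\Lambda$.

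Given entry, $J_j$ earns at most $12\Lambda f^*$ by (6). Positions $l<k$ earn at most $\sum_{l<k}\lambda^{k-l}\Lambda f^*$. Hence any integer $\Gamma\ge12\Lambda(1+36b\Lambda)+\Lambda/(1-\lambda)$ works. ♢

### B. Proof of lemma 3

A page with no checkpoint lies entirely within or entirely beyond the horizon. In the first case, the free walk enters at its top, leaves for the next page with probability one, and never returns. Its path on that page is independent of its path elsewhere. The matrices of pages with checkpoints are fixed by the frame. This proves the claims about what $P$ and the coefficients depend on.

No move can jump over $b$ consecutive positions. Thus an excursion stays in one gap and ends in the same window, in an adjacent window, or at $\partial$. Each row of $P$ has at most $3b+1$ nonzero entries, which gives $d=O(b^2D)$.

The coefficients of $\rho$ and $\nu$ are at most $\Lambda$ by (3). For $H$, let $q(x)$ be the probability that the next visit to $Z\cup\{\partial\}$ from $x$ is at $v$. Let $\pi$ be the probability of hitting the gap position $k$ from $x$ before that visit. Then $G_Z(x,k)=\pi G_Z(k,k)$ and $q(x)\ge\pi q(k)$. Hence
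$$E_x[\text{visits to }k\mid\text{end at }v]=\frac{G_Z(x,k)\,q(k)}{q(x)}\le G_Z(k,k)\le\Lambda.\tag{7}$$
This holds whether $x$ is a checkpoint or a gap position. ♢

### C. Proof of lemma 4

Stars denote quantities of an optimal menu $\Pi^*$.

*Step 1: the marking.* Given $z_{i-1}$, let $z_i$ be the least $z\in[z_{i-1}+b,n]$ with $L([z_{i-1}+b,z])>\tau$. Stop after $z_D$, or when no such $z$ exists. Every gap satisfies $\nu^*(J)\le L(J)\le\tau$.

On first passing $z_{i-1}$, the walk is at or before $z_{i-1}+b$. So if $z_D$ exists, (F2) shows that the customer passes it with probability at most $(1-\tau/6)^D\le\zeta$. By (3), the revenue of $\Pi^*$ earned before reaching $\partial$ is always at least $(1-\delta)f^*$.

Let $\Pi$ fit the frame and have the same signature. Each quantity in (4) differs between $\Pi$ and $\Pi^*$ by at most $\eta$. In particular, $\nu(J)\le2\tau$.

*Step 2: one excursion.* Let $\sigma_0(u,v)$ be the probability of no stop during the excursion from $u$, given that it ends at $v$. By (7), the conditional expectation of the remaining sum of $s^*_{X_t}$, from any point of the excursion, is at most $\tau$. Thus $H^*\le\tau$, and (5) gives
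$$\sigma_0^*\le1-(1-\tau)H^*\le e^{-(1-\tau)H^*}.$$
On the other hand,
$$\sigma_0\ge1-H^*-\eta\ge(1-2\eta)(1-H^*)\ge(1-2\eta)e^{-H^*/(1-\tau)}.$$
Put $\sigma(u,v)=(1-s_u)\sigma_0(u,v)$. The two menus have the same $s_u$, and $(1+3\tau)(1-\tau)^2\ge1$. Therefore
$$\sigma(u,v)\ge(1-2\eta)\,\sigma^*(u,v)^{1+3\tau}.\tag{8}$$

Let $y(u)$ be the expected revenue from the inspection of $u$ and the following excursion, with $y(\partial)=0$. Clearly $y^*(u)\le r_u+(1-s_u)\rho^*(u)$. For $l,k$ in the same gap, counting only the visits to $k$ made after hitting $l$ shows that
$$G_Z(u,l)G_Z(l,k)\le G_Z(l,l)G_Z(u,k).$$
By (5), the excursion under $\Pi$ therefore earns at least
$$\rho(u)-\sum_{l,k}G_Z(u,l)s_lG_Z(l,k)r_k\ge(1-2\tau)\rho(u).$$
It follows that
$$y(u)\ge(1-2\tau)y^*(u)-\eta.\tag{9}$$

*Step 3: the whole session.* By Lemma 3, $Y$ has the same law for both menus. Put $Q_t=\prod_{i<t}\sigma(Y_i,Y_{i+1})$. By the strong Markov property, the revenue earned before reaching $\partial$ is $E\sum_tQ_t\,y(Y_t)$.

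Let $t_0$ be the first $t$ at which $Q^*_t<\zeta$, $Y_t=\partial$ or $t=T$. The free walk has expected length at most $n\Lambda$, so $\Pr(Y_T\ne\partial)\le\zeta$. By (3),
$$E\sum_{t\ge t_0}Q_t^*y^*(Y_t)\le\Gamma f^*\,E[Q^*_{t_0};\,Y_{t_0}\ne\partial]\le2\zeta\Gamma f^*=2\delta f^*.$$
With Step 1, this gives $E\sum_{t<t_0}Q_t^*y^*(Y_t)\ge(1-3\delta)f^*$.

For $t<t_0$, (8) yields
$$Q_t\ge(1-2\eta T)\,\zeta^{3\tau}Q_t^*\ge(1-2\delta)(1-3\delta)Q_t^*.$$
Using (9) and $f^*\ge1$, we conclude that
$$f(\Pi)\ge E\sum_{t<t_0}Q_t\,y(Y_t)\ge(1-2\delta)^2(1-3\delta)^2f^*-\eta T\ge(1-11\delta)f^*.\qquad\diamondsuit$$

### D. Proof of theorem 5

We use the exact matching theorem of [13]. Given a multigraph with nonnegative integer edge weights written in unary and a target, a randomized polynomial-time algorithm finds a perfect matching of exactly the target weight with probability at least $1/2$, whenever one exists. (The version with 0–1 weights in [13] gives this by replacing edges with odd paths.)

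A frame has at most $b(D+1)$ entries, so there are $n^{O(bD)}$ candidates. Each can be checked on any menu that fits it. For each compatible pair $(c,p)$, the coefficients of Lemma 3 are found by solving linear systems.

Encode signature vectors as integers in base $K+1$. No carries occur when contributions are added. Step 1 of CMA is then an exact matching problem between items and slots. Step 2 is an exact matching problem between classes and pages, with one edge for each kept order. The number of calls and their sizes are polynomial in $n$ and $(K+1)^d$, which gives the running time.

For the frame of Lemma 4, it suffices that $C+1$ calls succeed: one for each page of $\Pi^*$ and one for its signature. Repeating every call $O(\log(n+1))$ times ensures this with probability at least $3/4$. ♢

### E. Proof of theorem 6

Decreasing $\epsilon$ if necessary, assume that it is rational and at most $1/4$. We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete [8]. Its input consists of three lists $(a_j),(a'_j),(a''_j)$ of $m$ integers in $(0,U)$, written in unary, with total $mU$. It asks whether they can be partitioned into triples of sum $U$, each containing one entry from each list.

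Let $q=1-1/(8mU)$. Create $2m+1$ items of price 1 with $1-\beta=q^x$, where the *exponents* $x$ are the $a_j$, the $a'_j+3U$, and $0$. For $j\le m$, slot $2j$ moves back to $2j-1$ with probability $\epsilon_j=\epsilon q^{a''_j}$. All other moves are unit steps forward.

If slots $2j-1$ and $2j$ hold exponents $x$ and $x'$, the customer crosses this pair without buying with probability
$$\frac{(1-\epsilon_j)q^{x+x'}}{1-\epsilon q^{z_j}},\qquad z_j:=x+x'+a''_j.$$
Hence $1-f(\Pi)=A_0\exp(-\sum_j\varphi(z_j))$, where $\varphi(z)=\ln(1-\epsilon q^z)$ and $A_0$ does not depend on $\Pi$.

We have $\sum_jz_j\le4mU$. On $[0,4mU]$ we have $q^z\ge1/2$, so $\varphi$ is increasing with $\varphi''\le-\kappa$, where $\kappa=\epsilon/(128m^2U^2)$. Therefore
$$\sum_j\varphi(z_j)\le m\varphi(4U)-\frac\kappa2\sum_j(z_j-4U)^2.$$

If every $z_j$ equals $4U$, the exponent $0$ is last and each pair holds exactly one exponent of the form $a'_i+3U$. So this is possible exactly on yes-instances. On these, $f^*$ equals the rational number $f_0=1-A_0e^{-m\varphi(4U)}$.

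Every menu has $f\le\sum\beta/(1-\epsilon)\le2/3$. On no-instances, it follows that
$$f_0-f^*\ge(1-f^*)(1-e^{-\kappa/2})\ge\kappa/12.$$
This gap is inverse polynomial, which proves both claims. ♢

### F. Rooms

The remaining reductions use the following gadget. Given $B_1,\dots,B_\ell\ge0$, set $B_j=0$ for all other $j$, and define
$$F_j=1+B_{j-1}+\dots+B_{j-b},\qquad G_j=F_j+B_j.$$
A *room* consists of $\ell+b$ consecutive slots, labelled $\ell+b,\dots,1$ from top to bottom. The following slot, labelled 0, is its exit. From label $j$ the walk moves to $j-1$ with probability $F_j/G_j$, and to $j+b$ otherwise. The room is $(b,\epsilon)$-local if
$$B_j\le\frac{\epsilon}{1-\epsilon}F_j\quad\text{for all }j.\tag{10}$$

The identities $G_j=F_{j+1}+B_{j-b}$, with $F_{\ell+b+1}=1$, are the balance equations for the expected visits of a walk entering at the top. The walk visits every label. So the number of visits to $j$ is geometric with mean $G_j$, and from any other start its mean is at most $G_j$.

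A *plain* slot has only the unit forward move. Every page below consists of rooms followed by at least one plain slot.

### G. Proof of theorem 7

**Approach:** We show that pages at the threshold can simulate arbitrary revenues and crossing probabilities. We then encode a constraint satisfaction problem in the assignment of classes to pages.

Given rationals $W_{cp},T_{cp}\in[0,1]$, consider the problem
$$V^*=\max_{c(\cdot)\text{ bijective}}\ \sum_{p=1}^CW_{c(p)p}\prod_{p'<p}T_{c(p')p'}.\tag{11}$$

*Step 1: simulation.* Let $1/\xi\ge2$ be an integer. We construct a $(b,\epsilon_b)$-local instance with
$$|f^*-V^*|\le4C^2\xi,\tag{12}$$
in time polynomial in $1/\xi$ and the size of (11).

A *room of size* $\ell\ge0$ has $B_j=j/b^2$ for $1\le j\le\ell$. For such $j$,
$$F_j\ge1+\frac jb-\frac{b+1}{2b}\ge bB_j,$$
so (10) holds at $\epsilon_b$. The largest $G_j$ is $g_\ell=1+b^{-2}\sum_{i=0}^b(\ell-i)^+$. Thus
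$$g_0=1,\qquad 0\le g_{\ell+1}-g_\ell\le2,\qquad g_\ell\ge\ell/b^2.$$
The expected crossing time $t_\ell=\sum_jG_j$ increases with $\ell$ and is at least $\max\{\ell+b,\ \ell^2/(2b^2)\}$.

Put $\ell_0=24b^2/\xi^2$, $L=(2\ell_0+1)/\xi$ and $\ell_1=b^2L$. Let $I$ be the least multiple of $\ell_0+b$ that is at least $t_{\ell_1}+C$. Class $c$ has $2I+c$ items, all with attraction probability $\beta=\xi/(3I)$. One item has price $1/(\beta L)$, and the others have price 0. The class sizes are distinct, so we may choose a separate matrix for each pair $(c,p)$.

Let $x$ be the probability of crossing a room of size $\ell_0$ without buying. By (5) and $\beta t_{\ell_0}\le\xi/3$,
$$1-\xi\le x\le1-\beta t_{\ell_0}/2.$$
For $q_0=I/(\ell_0+b)$, this gives $x^{q_0}\le\exp(-\xi\ell_0/(24b^2))=e^{-1/\xi}\le\xi$. We can therefore choose integers $0\le q\le q_0$ and $0\le\ell\le\ell_1$ with
$$|x^q-T_{cp}|\le\xi,\qquad W_{cp}L\le g_\ell\le W_{cp}L+2.$$
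The matrix for $(c,p)$ consists of a room of size $\ell$, then $q$ rooms of size $\ell_0$, then plain slots. The rooms occupy at most $2I$ slots.

The crossing probability of the page does not depend on the order of its items. The first room and the plain slots together cause a purchase with probability at most $2\xi$. So the crossing probability is within $3\xi$ of $T_{cp}$.

Given that the page is reached, every order earns at most $\max\{g_\ell,g_{\ell_0}\}/L\le W_{cp}+\xi$. Placing the priced item at the most visited slot of the first room earns at least $(1-\beta t_\ell)g_\ell/L\ge W_{cp}-\xi$, by (5). Each term of (11) is thus reproduced within $\xi+3C\xi$, which proves (12).

*Step 2: comparison tests.* We use the following form of [9, Theorems 1.2 and 1.3]. Under ETH, there is a rational $\alpha>0$ such that no algorithm solves the following task in time $F(m)|\Sigma|^{O(1)}$ for a computable $F$. Given $m$ constraints, each on two variables over an alphabet $\Sigma$, distinguish satisfiable instances from those where every assignment violates at least $\alpha m$ constraints. (In the instances of [9], the number of constraints is bounded in terms of the parameter.)

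Repeat the constraints so that $m\ge16/\alpha$, and identify $\Sigma$ with a set of integers. For each constraint, add a variable whose values are its satisfying pairs, which we may assume exist. Replace the constraint by four *tests*, requiring each coordinate of the pair to be both at most and at least the corresponding original variable.

There are $M=4m$ tests. Each has the form $\phi(x)\le\psi(x')$, where $x$ and $x'$ are the values of two distinct variables, called its left and right variables. Either all tests can hold, or every assignment fails at least $\alpha M/4$ of them.

*Step 3: encoding in (11).* For a variable $v$ occurring in $d_v$ tests, create a class $(v,x,i)$ for each value $x$ and each $0\le i\le d_v$. The pages, in order, are:

- one *selector* page for each variable;
- for $j=1,\dots,M$, a *block* containing a page $(j,v,x)$ for each of the two variables $v$ of test $j$ and each value $x$ of $v$;
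- enough final pages to make the numbers of pages and classes equal.

Within a block, sort the pages by $\phi(x)$ for the left variable and $\psi(x)$ for the right variable. The left variable goes first in ties.

The values $(W,T)$ are as follows, where test $j$ is the $i$-th test containing $v$.

- *Idle pairs* have $(W,T)=(0,1)$. They are $(v,x,0)$ on the selector of $v$, and $(v,x,i-1)$ on page $(j,v,x)$.
- *Active pairs* are $(v,x,i)$ on page $(j,v,x)$. They have $T=1/2$. Their revenue is $W=4^{j-M}$ if $v$ is the left variable of test $j$, and $W=0$ otherwise.
- All other pairs are *fatal*, with $(W,T)=(0,0)$.

Put $u=4^{1-M}$. Suppose that an assignment $x(\cdot)$ satisfies all tests. Place $(v,x(v),0)$ on the selector of $v$, make each page $(j,v,x(v))$ active, and make the other block pages idle. The unused classes go on the final pages. Block $j$ is reached with probability $4^{1-j}$, and its active left page comes first. Each block earns $u$, so $V^*\ge Mu$.

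Now suppose that every assignment fails at least $\alpha M/4$ tests. Take any bijection of positive value. Its selectors are idle and so define an assignment $x(\cdot)$. If no fatal pair occurs through block $j$, both pages $(j,v,x(v))$ are active. Indeed, by induction, the class that would make such a page idle has already been used.

Let $4^{1-j}\pi_j$ be the probability of reaching block $j$, and consider only blocks with $\pi_j>0$. Call a block *regular* if it has no fatal pair and exactly two active pairs.

- A regular block has $\pi_{j+1}=\pi_j$. It earns $\pi_ju$ if its test holds under $x(\cdot)$, and $\pi_ju/2$ otherwise.
- Any other block has a fatal pair or at least three active pairs, so $\pi_{j+1}\le\pi_j/2$. It earns at most $\pi_ju(1+\frac12+\cdots)=2\pi_ju$.

Since $\pi_1=1$, the irregular blocks earn at most $4u$ in total. Therefore
$$V^*\le(M-\alpha M/8+4)u\le(1-\alpha/16)Mu.$$

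*Step 4: conclusion.* Apply Step 1 with $\xi=4^{-M}/C^2$. The error in (12) is at most $u\le\alpha Mu/64$. The two cases give, respectively,
$$f^*\ge(1-\alpha/64)Mu\qquad\text{and}\qquad f^*\le(1-3\alpha/64)Mu.$$
The instance has size $2^{O(m)}|\Sigma|^{O(1)}$. A PTAS with $\delta=\alpha/64$ would distinguish the cases in time of the same form, contradicting Step 2. ♢

### H. Proof of theorem 8

**Approach:** Above the threshold, a room can have slots with exponentially different numbers of visits. Up to polynomial factors, its crossing probability is determined by its single most damaging item. We use this to encode Vertex Cover.

Decreasing $\epsilon$ if necessary, assume that it is rational and lies in $(\epsilon_b,1)$. Let $\mu=\epsilon/(1-\epsilon)>1/b$, and fix a rational $\theta>1$ with $\theta^b\le b\mu$.

*Step 1: wells.* A *well* is a room with $B_j=\mu\theta^{d_j}$ for $1\le j\le\ell$, where the *depths* satisfy $d_1=\dots=d_b=0$ and $d_{j+1}-d_j\in\{0,1\}$. Condition (10) is immediate for $j\le b$. For $b<j\le\ell$, it follows from $F_j\ge bB_{j-b}\ge B_j/\mu$. Since $B_j$ is nondecreasing and $bB_j>1$,
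$$F_j\le1+bB_j,\qquad B_j\le G_j\le(2b+1)B_j\qquad(1\le j\le\ell).\tag{13}$$
The top $b$ slots have $G_j\le G_\ell$.

Let label $j$ hold an item of attraction probability $\beta_j$. Let $\chi$ be the probability of crossing the well without buying. The number $N_j$ of free visits to $j$ is geometric, so
$$\chi\le E(1-\beta_j)^{N_j}=\frac{1-\beta_j}{1-\beta_j+\beta_jG_j}\le\frac1{1+\beta_jG_j}\quad\text{for every }j.\tag{14}$$

Conversely, suppose that the top $b$ slots have $\beta_j=0$ and that $\sum_j\beta_j\le1/(12n)$. We claim that
$$\chi\ge\frac1{2(1+S)},\qquad S:=\sum_j\beta_jG_j.\tag{15}$$

Let $o=\ell+1$. For $j\le\ell$, let $G^o_j$ be the expected number of visits to $j$, starting from $j$, before hitting $o$ or the exit. Equivalently, we count visits until the walk leaves $\{1,\dots,\ell\}$.

Consider the convex, nondecreasing, 1-Lipschitz function $\psi(x)=\max\{x,j\}$ of the label. By (13), the mean change of the label at $x\le\ell$ is $(bB_x-F_x)/G_x\ge-1/G_x$. By Jensen's inequality, the mean change of $\psi$ is also at least $-1/G_x$. At $x=j$ it equals $bB_j/G_j\ge1/3$. Each $x$ is visited at most $G_x$ times in expectation, and $\psi$ increases by at most $\ell+b$ overall. Hence $G^o_j/3-\ell\le\ell+b$, which gives $G_j^o\le6n$.

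From $j$, the walk exits without returning to $j$ with probability $1/G_j$. Decomposing by the last visit to $j$, it exits before hitting $o$ with probability at most $G^o_j/G_j\le6n/G_j$.

Now cut the free walk into independent trips from $o$, each ending at $o$ or at the exit. Mark every visit to $j$ independently with probability $\beta_j$, to represent a purchase. A trip exits with probability $1/G_o$ and visits $j\le\ell$ an expected $G_j/G_o$ times. So it both exits and contains a mark with probability at most
$$\sum_j\frac{G_j}{G_o}\,\beta_j\,\frac{6n}{G_j}\le\frac1{2G_o}.$$
Thus a trip exits unmarked with probability at least $1/(2G_o)$. It exits or contains a mark with probability at most $(1+S)/G_o$. The ratio of these two probabilities is $\chi$, which proves (15).

*Step 2: the instance.* Take a graph with $N\ge2$ vertices and edges $e=1,\dots,E$, and an integer $k<N$. Deciding whether it has a vertex cover of size at most $k$ is NP-complete [8]. For an integer $m$ chosen below, put
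$$K=\theta^m,\qquad t_e=Ne,\qquad t^*=t_E+N.$$

The page consists of one well for each vertex, then a final well, then one plain slot.

- The well of vertex $v$ has $b$ labels of depth 0 and one label of each depth $1,\dots,mt_E$. For each edge $e$ at $v$, it also has a *shelf* of $Q$ extra labels of depth $mt_e$.
- The final well has $b$ labels of depth 0 and one label of each depth $1,\dots,mt^*$.

Let $W$ be the number of slots outside the shelves. It does not depend on $Q$, and we set $Q=W+1$. The items are:

- for each edge $e$, $Q$ *good* items with $\beta=K^{-t_e}$ and $Q$ *bad* items with $\beta=K^{1-t_e}$;
- one *prize* with $\beta=K^{-t^*}$;
- $W-1$ items with $\beta=0$.

The prize has price 1, and all other items have price 0. Thus $n=W+2QE\le mN^{O(1)}$. Put $a=(2b+1)\mu>1$. We will choose $m$ so that $K\ge12n^2$.

*Step 3: a small cover exists.* For each edge, put its bad items on its shelf at an endpoint in the cover, and its good items on its other shelf. Put the prize at the deepest label of the final well. Fill the remaining slots with the items having $\beta=0$.

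Each vertex well has $\sum\beta_j\le n/K\le1/(12n)$. By (13), it has $S\le anK$ if its vertex is in the cover, and $S\le an$ otherwise. By (14), a customer entering the final well buys the prize with probability at least $\mu/(1+\mu)=\epsilon$. So (15) gives
$$f^*\ge\epsilon\,(4an)^{-N}K^{-k}.\tag{16}$$

*Step 4: no small cover exists.* Fix any menu. If the prize is outside the final well, the revenue is at most $aK^{t_E-t^*}\le aK^{-k-1}$.

Otherwise, a purchase of the prize requires crossing every vertex well. Say that an item has *level* $x$ if $\beta=K^{-x}$, with $x=\infty$ when $\beta=0$. Let $\Delta_v$ be the least nonnegative integer such that, for every edge $e$ at $v$, all items on the shelf of $e$ at $v$ have level at least $t_e-\Delta_v$. By (13) and (14), the well of $v$ is crossed with probability at most $bK^{-\Delta_v}$.

Suppose that $\sum_v\Delta_v\le k$. The vertices with $\Delta_v>0$ do not form a cover, so some edge $e$ has $\Delta_v=0$ at both endpoints. Both of its shelves hold only items of level at least $t_e$. The same is true of the shelves of every $e'>e$, because $t_{e'}-k\ge t_e$. This requires $2Q(E-e+1)$ such items. But their number is
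$$2Q(E-e)+Q+W<2Q(E-e+1),$$
a contradiction. Hence $\sum_v\Delta_v\ge k+1$, and in all cases
$$f^*\le\max\{a,b^N\}\,K^{-k-1}.\tag{17}$$

*Step 5: the gap.* The ratio of the bounds (16) and (17) is $2^{\Omega(m)-O(N\log n)}$. Take $m=N^c$, with $c$ a sufficiently large constant depending on $\alpha$. For all large $N$, we then have $K\ge12n^2$, and the ratio exceeds $2^{n^{1-\alpha}}$. All numbers have polynomial bit length, so the reduction runs in polynomial time. ♢
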